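# The Number of Agents Needed by Continuum Delay Compensators on a Cylindrical Topology

Claude

*Autonomous unpublished manuscript*

**Abstract.** In PDE-based formation control, the leaders' law is designed for a continuum and then run on finitely many agents. We ask how many agents this requires when the leaders suffer a long input delay $D$. The agents form a cylindrical lattice of $M+1$ rings with $N$ agents each, and follow a reaction-diffusion protocol with a real, nonresonant coefficient $\lambda>\pi^2+1$. Put $\mu=\lambda-\pi^2$. For the backstepping compensator of Wang, Diagne and Qi, discretized in space only and with a delay estimate within fixed ratios of $D$, we find the stability region as $D\to\infty$. The thresholds are $M\sim C_Me^{\mu D/2}$ and $N\sim C_Ne^{(\mu-1)D/2}$, with explicit constants. Below them, no update law whose rate is bounded by a multiple of the state makes the formation Lyapunov stable. We then show that the exponents do not come from backstepping. Every proper linear time-invariant compensator that uses a fixed number of spatial modes, and works on all lattices above some size, obeys the same bounds up to constant factors. When the unstable modes are among those used, the least such size is of order $e^{(\mu-1/2)D}$ agents.

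## 1. Introduction

Large groups of aerial vehicles or mobile robots can be steered into a formation by a few leaders. Partial differential equations (PDEs) are attractive models for this task because one design serves every sufficiently large group [6, 14]. Delays at the leaders can be included by using the predictor of Krstic [9], as Qi, Wang, Fang and Diagne [15] did for a cylindrical communication topology. Wang, Diagne and Qi [17] treated an unknown delay. They proved local stability of a delay-adaptive compensator for the 2-D PDE, and obtained the agents' laws by finite differences and Simpson's rule. Their theorem concerns the continuum and does not say which groups are sufficiently large.

The return from the continuum to the agents has been studied in other settings. Selivanov and Fridman [16] show that stability of a hyperbolic PDE model implies stability of a large enough multi-agent system, and estimate the admissible leader delay. Kalise, Moschen and Pavliotis [8] give long-time guarantees for a mean-field feedback evaluated through finitely many empirical moments. Both results are sufficient conditions. For predictors, the sensitivity to model error is well known. Ponomarev [13] proves robustness to small mismatch, and Molnar and Insperger [12] study the critical delay of an unstable second-order plant under mismatch. Since prediction amplifies errors exponentially in the delay, one expects a given predictor to need a fine lattice. To our knowledge, neither the threshold nor a lower bound valid for a whole class of compensators has been established.

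We provide both. Theorem 1 gives the asymptotically exact stability region of the compensator of [17] on the lattice. Theorem 2 shows that no band-limited linear compensator, of any dynamic order, improves the exponents. The difficulty in Theorem 2 is that lattices form a discrete family. Nothing is assumed about plants between two consecutive sizes, so a robustness margin does not bound the number of agents. The problem is one of simultaneous stabilization, whose link with value distribution theory is described in [2, 4]. We adapt the potential-theoretic method of Eremenko and Sodin [5], Lewis [10], and Cherry and Eremenko [3].

Section 2 describes the model and Section 3 the compensators. Section 4 states the results, which are proved in Section 5. Section 6 gives an example and Section 7 concludes.

**Notation:** The imaginary unit is $\mathrm i$ and the Laplace variable is $z$. We write $\mathbb H=\{\operatorname{Re}z>0\}$ and $S(z)=\sinh\sqrt z/\sqrt z$, and $B(z,r)$ is a disc. Unless stated otherwise, $C$ and $c$ are positive constants that depend only on $\lambda$.

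## 2. Multi-Agent Model

### 2.1 Model description

After the advection term is removed, the formation error in [17] satisfies

$$\partial_t\phi=\partial_s^2\phi+\partial_\theta^2\phi+\lambda\phi,\qquad \phi(0,\theta,t)=0,\qquad \phi(1,\theta,t)=\Phi(\theta,t-D),\tag{1}$$

where $0<s<1$ and $\phi$ is $2\pi$-periodic in $\theta$.

Throughout, $M,N\ge4$ are even, $h=1/M$ and $h_\theta=2\pi/N$. The agents are indexed by $0\le a\le M$ and $m\in\mathbb Z/N\mathbb Z$. The followers, $0<a<M$, obey

$$\dot\phi_{a,m}=\frac{\phi_{a+1,m}-2\phi_{a,m}+\phi_{a-1,m}}{h^2}+\frac{\phi_{a,m+1}-2\phi_{a,m}+\phi_{a,m-1}}{h_\theta^2}+\lambda\phi_{a,m}.\tag{2}$$

The leaders obey $\phi_{0,m}=0$ and $\phi_{M,m}(t)=\Phi(mh_\theta,t-D)$.

**Assumption 1.** The coefficient $\lambda$ is real, $\mu:=\lambda-\pi^2>1$, and $\lambda\ne j^2\pi^2+n^2$ for all integers $j\ge1$ and $n$.

**Remark 1.** The last condition says that the boundary data determine the desired formation uniquely. Without advection, (2) is the follower law of [17]. With advection, it is the law obtained by discretizing after the advection term is removed, whereas [17] discretizes before.

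## 3. Delay Compensators on the Lattice

### 3.1 Fourier series expansions

For $j\ge1$ and $-N/2<n\le N/2$, define

$$\mu_j=\lambda-j^2\pi^2,\quad \mu_j^h=\lambda-\frac4{h^2}\sin^2\frac{j\pi h}2,\quad \nu_n=\frac4{h_\theta^2}\sin^2\frac{nh_\theta}2,\quad b_j=(-1)^{j+1}j\pi .$$

The matrix $\mathcal A$ of (2) has eigenvalues $\mu_l^h-\nu_n$, $1\le l<M$. Let $\Phi_n$ be the discrete Fourier coefficients of the input, and put

$$x_{jn}=\frac hN\sum_{a=1}^{M-1}\sum_m\sin(j\pi ah)\,e^{-\mathrm inmh_\theta}\phi_{a,m}.$$

Summation by parts gives, for every $j\ge1$,

$$\dot x_{jn}=(\mu_j^h-\nu_n)x_{jn}+b_j\frac{\sin j\pi h}{j\pi h}\,\Phi_n(t-D).\tag{3}$$

The interior weights of Simpson's rule are $h(1-(-1)^a/3)$. The Simpson approximation of the $(j,n)$ moment of $\phi$ is therefore $y_{jn}=x_{jn}-\frac13x_{j+M,n}$. Its transfer function from $\Phi_n(t-D)$ is $b_jG_j(z+\nu_n)$, where

$$G_j(z)=\frac{\sin j\pi h}{j\pi h}\left[\frac1{z-\mu_j^h}+\frac{1/3}{z-\mu_{j+M}^h}\right].\tag{4}$$

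If $M$ divides $j$, then $G_j=0$. Otherwise its poles are among $\mu_1^h,\dots,\mu_{M-1}^h$.

### 3.2 The backstepping compensator

Let $\mathsf k$ be the backstepping kernel, which solves $\mathsf k_{ss}=\mathsf k_{\tau\tau}+\lambda\mathsf k$ with $\mathsf k(s,0)=0$ and $\mathsf k(s,s)=-\lambda s/2$. Put

$$c_j=-2b_j\int_0^1\mathsf k(1,\tau)\sin j\pi\tau\,d\tau .$$

Integration by parts shows that the $c_j$ are bounded. With the delay estimate $\hat D$ and the moments $y_{jn}$, the modal law of [17, Section 3.1] reads

$$\Phi_n(t)=-\sum_{j\ge1}\frac{c_j}{b_j}e^{(\mu_j-n^2)\hat D}y_{jn}(t)-\hat D\int_0^1\sum_{j\ge1}c_je^{(\mu_j-n^2)\hat D\tau}\,\Phi_n(t-D\tau)\,d\tau .\tag{5}$$

As in [17], the actuator state $\tau\mapsto\Phi(\cdot,t-D\tau)$ is measured. We evaluate the memory integral exactly, so the only discretization is that of the agents.

Define $R(z)=1+\sum_jc_j/(z-\mu_j)$. The function $\varphi(s)=\sinh(s\sqrt{z-\lambda})/\sinh\sqrt{z-\lambda}$ has sine moments $b_j/(z-\mu_j)$. By Parseval's identity, $R(z)=w(1)$, where $w(s)=\varphi(s)-\int_0^s\mathsf k(s,\tau)\varphi(\tau)d\tau$. The kernel equations give $w''=zw$, $w(0)=0$ and $w'(0)=\varphi'(0)$. Hence

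$$R(z)=\frac{S(z)}{S(z-\lambda)},\qquad c_j=2(-1)^{j+1}j^2\pi^2S(\mu_j),\tag{6}$$

where the second identity follows by taking residues. The zeros and poles of $R$ are real. In $\overline{\mathbb H}$ it has no zeros, has simple poles at the positive $\mu_j$, and tends to $1$ at infinity. In particular $1/R$ is bounded there.

For a constant estimate, put $q=\hat D/D$. By (3)–(5), harmonic $n$ has the entire characteristic function

$$\Delta_n(z)=F_n(z)\prod_{l=1}^{M-1}(z+\nu_n-\mu_l^h),\qquad F_n(z)=R(z/q+n^2)+e^{-zD}E_n(z),\tag{7}$$

where

$$E_n(z)=\sum_{j\ge1}c_je^{(\mu_j-n^2)\hat D}e_{jn}(z),\qquad e_{jn}(z)=G_j(z+\nu_n)-\frac1{z/q+n^2-\mu_j}.$$

For fixed parameters, $E_n\to0$ and $F_n\to1$ as $z\to\infty$ in $\overline{\mathbb H}$. We call the loop *stable* if no $\Delta_n$ vanishes in $\overline{\mathbb H}$, and *unstable* if some $\Delta_n$ vanishes in $\mathbb H$.

### 3.3 General size-independent compensators

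A *compensator of bandwidth $J$* reads $y=(y_{jn})_{1\le j\le J,\,|n|\le J}$, sets $\Phi_n=0$ for $|n|>J$, and is given in the Laplace domain by

$$Y(z)v=Q(z)y.\tag{8}$$

The vector $v$ consists of the $\Phi_n$ with $|n|\le J$ and any finite number of internal variables. The matrices $Y$ and $Q$ are holomorphic in $\mathbb H$. We require properness: on some right half-plane, $Y$ is invertible and $Y^{-1}Q$ is bounded.

The matrices may depend on $\lambda$ and $D$ in any way, but not on $M$ or $N$. The class includes finite-dimensional controllers of any order and modal predictors with distributed memory.

For $M,N>2J$, let $e^{-zD}P(z)$ be the transfer matrix from $v$ to $y$. The nonzero entries of $P$ are $b_jG_j(z+\nu_n)$. We say that the compensator *works from $(M_0,N_0)$ on*, where $M_0,N_0>2J$, if

$$\det(zI-\mathcal A)\,\det\big(Y(z)-e^{-zD}Q(z)P(z)\big)\tag{9}$$

has no zero in $\mathbb H$ for all even $M\ge M_0$ and $N\ge N_0$.

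## 4. The Main Results

For $n=0,1$, let

$$H_n(\omega)=\frac{c_1}{|\mathrm i\omega+n^2-\mu|^2\,|R(\mathrm i\omega+n^2)|},\qquad c_1=2\pi^2S(\mu).$$

Define a norm on $\mathbb R^2$ and two thresholds by

$$\Gamma(\rho,\sigma)=\sup_{\omega\in\mathbb R}H_0(\omega)\left|\frac\rho{12}(\mathrm i\omega-\lambda)^2-\sigma\,\mathrm i\omega\right|,$$

$$M_*=\Big(\frac1{12}\sup_\omega|\lambda^2-\omega^2|H_0(\omega)\Big)^{1/2}e^{\mu D/2},\qquad N_*=\Big(\frac{\pi^2}3\sup_\omega H_1(\omega)\Big)^{1/2}e^{(\mu-1)D/2}.$$

Finally, put

$$\Lambda=\max\big\{e^{\mu D}\,\Gamma(M^{-2},q-1),\ (N_*/N)^2\big\}.$$

**Theorem 1.** Let Assumption 1 hold, and fix $0<\underline q<1<\overline q$ and $0<\varepsilon<1$. There is $D_0$ such that, for all $D\ge D_0$, all even $M,N\ge4$ and all constant $\hat D\in[\underline qD,\overline qD]$, the loop (2), (5) has the following properties.

1. It is stable if $\Lambda\le1-\varepsilon$ and unstable if $\Lambda\ge1+\varepsilon$.
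2. If $M\ge(1+\varepsilon)M_*$ and $N\ge(1+\varepsilon)N_*$, it is stable for $\hat D=D\big(1-\lambda/(6M^2)\big)$.
3. If $M\le(1-\varepsilon)M_*$ or $N\le(1-\varepsilon)N_*$, it is unstable for every such $\hat D$.

Let $X(t)$ consist of the follower errors at time $t$ and the input history on $[t-D,t]$, with the supremum norm.

**Corollary 1.** In case 3, let $\hat D(t)\in[\underline qD,\overline qD]$ be generated by any well-posed update law with $|\dot{\hat D}|\le L\|X\|$ near $X=0$, for some $L$. Then every equilibrium $(X,\hat D)=(0,\hat D_0)$ is Lyapunov unstable.

This covers projected update laws that are bounded quadratic forms in the state, the type used in [17].

**Theorem 2.** Let Assumption 1 hold. There is $c=c(\lambda)>0$ such that, for every $D>0$ and $J\ge1$, a compensator of bandwidth $J$ that works from $(M_0,N_0)$ on satisfies

$$M_0\ge cJ^{-11}e^{\mu D/2},\qquad N_0\ge cJ^{-11}e^{(\mu-1)D/2}.\tag{10}$$

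Conversely, for fixed $J\ge\sqrt\lambda$ and large $D$, there is one with $M_0\le Ce^{\mu D/2}$ and $N_0\le Ce^{(\mu-1)D/2}$. For such $J$, the least possible number of agents $(M_0+1)N_0$ is therefore

$$\Theta\big(e^{(\lambda-\pi^2-1/2)D}\big)\qquad(D\to\infty).$$

**Remark 2.** By (3), every harmonic of a given lattice is controllable. An Artstein predictor [1] designed for that lattice stabilizes it at any known delay. Thus (10) is the cost of size independence. It also shows that the exponents can be lowered only by a bandwidth that is exponential in $D$. We have not optimized the power of $J$.

## 5. Proof of the Main Results

The proof has five steps:

1. expanding the discretization error;
2. proving stability for $\Lambda\le1-\varepsilon$;
3. proving instability for $\Lambda\ge1+\varepsilon$;
4. passing to the adaptive loop;
5. proving the lower bound for all compensators.

**(1) The discretization error**

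The error splits into an axial part, an angular part and a delay part:

$$e_{jn}(z)=\Big[G_j(z+\nu_n)-\frac1{z+\nu_n-\mu_j}\Big]+\frac{n^2-\nu_n}{(z+\nu_n-\mu_j)(z+n^2-\mu_j)}-\frac{(q-1)z}{(z+n^2-\mu_j)(z+q(n^2-\mu_j))}.\tag{11}$$

For fixed $j$ and $n$, Taylor's formula gives

$$\mu_j^h=\mu_j+\frac{j^4\pi^4h^2}{12}+O(h^4),\qquad \mu^h_{j+M}=-\frac4{h^2}+O(1),\qquad n^2-\nu_n=\frac{n^4h_\theta^2}{12}+O(h_\theta^4).$$

Insert the first two in (4). For $\gamma_0>0$, uniformly on sets where $\operatorname{Re}z$ is bounded below and $|z-\mu_j|\ge\gamma_0$, we get

$$G_j(z)-\frac1{z-\mu_j}=\frac{h^2}{12}\left[\frac{(z-\lambda)^2}{(z-\mu_j)^2}-1+\frac1{1+h^2z/4}\right]+O(h^4).\tag{12}$$

We also need a bound for all $j$ and $M$. On each compact subset of $\{\operatorname{Im}z>0\}$,

$$G_j(z)-\frac1{z-\mu_j}=O(j^4h^2).\tag{13}$$

Indeed, all denominators have modulus at least $\operatorname{Im}z$, the prefactor in (4) is $1+O(j^2h^2)$, and $|\mu_j^h-\mu_j|\le j^4\pi^4h^2/12$. The second fraction in (4) is $O(h^2)$ when $jh$ is small, and is $O(1)=O(j^2h^2)$ otherwise.

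**(2) Stability for $\Lambda\le1-\varepsilon$**

Take any sequence of parameters with $D\to\infty$ and $\Lambda\le1-\varepsilon$. It suffices to show that the loop is eventually stable. The quantities

$$\rho=h^2e^{\mu D},\qquad\sigma=(q-1)e^{\mu D},\qquad\rho'=h_\theta^2e^{(\mu-1)D}$$

are bounded. Hence $M,N\to\infty$ and $\hat D-D\to0$.

We have $\mu_l^h-\nu_n\le\lambda-4l^2-4n^2/\pi^2$ for $1\le l<M$, and $\mu_l^h-\nu_n\to\mu_l-n^2$ for each fixed pair. By Assumption 1, the lattice and continuum eigenvalues eventually have the same signs and moduli at least some $\gamma_0>0$. So the $e_{jn}$ are uniformly bounded on the imaginary axis. The terms of $E_n$ with $\mu_j<n^2$ then sum to $o(1)$ there, uniformly in $n$.

Finitely many pairs $(j,n)$ remain. By (11) and (12), each contributes $O(e^{(\mu_j-n^2-\mu)D})$, plus $O(e^{(\mu_j-n^2-\mu+1)D})$ if $n\ne0$. Only $(1,0)$ and $(1,\pm1)$ survive. Uniformly on the imaginary axis, $E_n=o(1)$ for $|n|\ge2$, and

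$$E_0=c_1\left[\frac\rho{12}\Big(\frac{(z-\lambda)^2}{(z-\mu)^2}-1+\frac1{1+h^2z/4}\Big)-\frac{\sigma z}{(z-\mu)^2}\right]+o(1),\qquad E_{\pm1}=\frac{c_1\rho'}{12(z+1-\mu)^2}+o(1).$$

Consider the ratio $|E_n(\mathrm i\omega)/R(\mathrm i\omega/q+n^2)|$.

- For $|n|\ge2$ it is $o(1)$.
- For $n=\pm1$ it is at most $(N_*/N)^2+o(1)$.
- For $n=0$ and $|\omega|\le\Omega$, with $\Omega$ fixed, it is at most $\Gamma(\rho,\sigma)+o(1)$.
- For $n=0$ and $|\omega|\ge\Omega$, with $\Omega$ large enough, it is at most $c_1\rho/12+\varepsilon/2+o(1)$. Letting $\omega\to\infty$ in the definition of $\Gamma$ shows that $c_1\rho/12\le\Gamma(\rho,\sigma)$.

Thus the ratio is eventually less than $1$ for all $n$ and $\omega$, and $\Delta_n$ has no imaginary zero.

Apply Rouché's theorem on large half-discs. In $\mathbb H$, the number of zeros of $F_n$ minus its number of poles is $-\#\{j:\mu_j>n^2\}$. The polynomial in (7) has exactly $\#\{j:\mu_j>n^2\}$ zeros in $\mathbb H$. Since $\Delta_n$ is entire, it has no zero there.

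This also proves the converse part of Theorem 2. Take $\hat D=D$, delete the terms $j>J$ from the first sum in (5), and set $\Phi_n=0$ for $|n|>J$. The result has the form (8). Because $J\ge\sqrt\lambda$, the uncontrolled harmonics are stable, and $G_j$ has been replaced by $0$ only where we used nothing but boundedness. Moreover $\Lambda\le1/2$ whenever $M\ge Ce^{\mu D/2}$ and $N\ge Ce^{(\mu-1)D/2}$.

**(3) Instability for $\Lambda\ge1+\varepsilon$**

We use the following form of the usual large-delay scaling of characteristic roots (compare [11]).

**Proposition 1.** Let $A_k\to A$ and $B_k\to B$ locally uniformly in $\{\operatorname{Im}z>0\}$, where all functions are holomorphic, $A$ has no zeros and $B\not\equiv0$. Let $D_k\to\infty$. Suppose that either

- (a) $Z_k\to+\infty$ and $\log Z_k=O(D_k)$, or
- (b) $Z_k=1$ and $|B(\mathrm i\omega)|>|A(\mathrm i\omega)|$ for some $\omega>0$.

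Then $A_k+Z_ke^{-zD_k}B_k$ has a zero with positive real part for infinitely many $k$.

The proof is in Appendix A.

Take a sequence with $D\to\infty$ and $\Lambda\ge1+\varepsilon$. It suffices to find an unstable member, so we may pass to subsequences freely. We assume that $q$ converges and that each of $M,N$ is constant or tends to infinity. We apply Proposition 1 with $A_k=R(z/q+n^2)$. All limits are locally uniform in the upper half-plane.

*Harmonic $n=0$.* Put $\delta=h^2+|q-1|$ and $Z=\delta e^{\mu\hat D}$. By (11) and (13), $e_{j0}=O(j^4\delta)$. Therefore

$$E_0/Z=c_1e_{10}/\delta+o(1).$$

A subsequence converges, and the limit is not identically zero in any of the three possible cases.

- If $M$ is constant, then $G_1$ has two distinct poles, while $1/(z/q-\mu)$ has one.
- If $M\to\infty$ and $\lim q\ne1$, the last term of (11) survives alone.
- If $\delta\to0$, then by (12) the limit is $c_1[\rho_0(z-\lambda)^2/12-\sigma_0z]/(z-\mu)^2$ with $\rho_0+|\sigma_0|=1$.

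If $Z$ is unbounded, case (a) gives instability.

If $Z$ is bounded, then $|q-1|=O(e^{-\mu\underline qD})$, so $\hat D-D\to0$. We may then assume that $\rho$ and $\sigma$ converge, and

$$E_0=c_1\frac{\rho(z-\lambda)^2/12-\sigma z}{(z-\mu)^2}+o(1).$$

If $\lim\Gamma(\rho,\sigma)>1$, case (b) applies, because the function maximized in $\Gamma$ is even and continuous.

*Harmonic $n=1$.* In the remaining case, $\delta=O(e^{-\mu D})$ and eventually $(N_*/N)^2\ge1+\varepsilon$. Put $Z'=(1-\nu_1)e^{(\mu-1)\hat D}$. It is bounded away from zero because $1-\nu_1\ge ch_\theta^2$. By (11) and (13),

$$E_1/Z'=\frac{c_1}{(z+\nu_1-\mu)(z+1-\mu)}+o(1).$$

If $Z'$ is unbounded, case (a) applies. Otherwise $N\to\infty$ and $Z'\sup H_1=(N_*/N)^2+o(1)$, so case (b) applies to $B_k=E_1$. This proves statement 1 of Theorem 1.

For statements 2 and 3, note that

$$\frac\rho{12}(\mathrm i\omega-\lambda)^2-\sigma\,\mathrm i\omega=\frac\rho{12}(\lambda^2-\omega^2)-\mathrm i\omega\Big(\sigma+\frac{\lambda\rho}6\Big).$$

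Hence $e^{\mu D}\Gamma(M^{-2},q-1)\ge(M_*/M)^2$, with equality at $q=1-\lambda/(6M^2)$. Both statements follow from statement 1 with a smaller $\varepsilon$. ∎

**(4) The adaptive loop**

This is the standard argument for instability by linearization. In this step, constants may depend on all the parameters.

Freeze the estimate at $\hat D_0$. The loop has finitely many roots in $\overline{\mathbb H}$. Let $\gamma>0$ be their largest real part, and let $X_*$ be a corresponding exponential solution with $\|X_*(t)\|=e^{\gamma t}$.

We use the Paley–Wiener theorem [7, Chapter 2]: if a matrix kernel $\mathcal K$ satisfies $e^{-\beta t}\mathcal K\in L^1$ and $\det(I+\hat{\mathcal K}(z))\neq0$ for $\operatorname{Re}z\ge\beta$, then its resolvent kernel lies in the same weighted space. Convolving (2) with $e^{-t}$ turns the frozen loop into such a Volterra system. Take $\beta=2\gamma$. A disturbance $w$ added to (5) then produces, from zero initial data, a response of norm at most

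$$Ce^{2\gamma t}\sup_{t'\le t}e^{-2\gamma t'}|w(t')|.$$

The gains in (5) are Lipschitz in $\hat D$. For the memory kernel this holds in $L^1$, since the derivative of its $j$th term has norm $O(j^{-2})$. So the adaptive loop is the frozen loop with $|w|\le C|\hat D-\hat D_0|\,\|X\|$.

Start from $(\epsilon X_*(0),\hat D_0)$. As long as $\|X(t)\|\le2\epsilon e^{\gamma t}$ and this bound is small, we have $|\hat D-\hat D_0|\le C\epsilon e^{\gamma t}$. Therefore

$$\|X(t)-\epsilon X_*(t)\|\le C\epsilon^2e^{2\gamma t}.$$

The right side is at most $\frac12\epsilon e^{\gamma t}$ until $\epsilon e^{\gamma t}$ reaches a small constant $c_0$ independent of $\epsilon$. By continuity, the assumed bound persists until that time, and then $\|X\|\ge c_0/2$. This proves Corollary 1. ∎

**(5) The lower bound for all compensators**

We need two propositions, proved in Appendices B and C. The first is a discrete version of Cartan's lower bound for analytic functions.

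**Proposition 2.** There is an absolute constant $C_0\ge1$ with the following property. Let $g\not\equiv0$ solve $\prod_{i=1}^d(\partial_x-\mathrm i\omega_i)g=0$, where $|\omega_i|\le1/(64d)$. Let $x_k$ be $K$ points of $[0,1]$ at mutual distances at least $1/(4K)$. Then there is a set $\mathcal E$ of at most $C_0d$ indices such that

$$\frac1K\sum_{k\notin\mathcal E}\log\frac{\max_l|g(x_l)|}{|g(x_k)|}\le C_0d.$$

The second is a Harnack inequality whose constants do not depend on the number of functions.

**Proposition 3.** There are absolute constants $C$ and $p\in\mathbb N$ with the following property. Let $u_k$ be $K$ harmonic functions in $\mathbb H$, and put $u=\max_ku_k$ and $W=\max_k(u-u_k)$. Suppose that at each point $u-u_k\le A$ for at least $3K/4$ indices, where $A>0$. Then

$$W(z)\le C\left(\frac{|z+\bar z_0|^2}{\operatorname{Re}z\,\operatorname{Re}z_0}\right)^p\big(W(z_0)+A\big),\qquad z,z_0\in\mathbb H.$$

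We prove both inequalities of (10) at once. For the first, fix an even $N\ge N_0$, let $M=2k$ vary, and put $(K_0,\alpha)=(M_0,\mu)$. For the second, fix an even $M\ge M_0$, let $N=2k$ vary, and put $(K_0,\alpha)=(N_0,\mu-1)$.

By decreasing $c$, we may assume that $D\ge3$ is larger than any given constant depending on $\lambda$. Let $K$ be the least even integer with

$$K\ge\max\{K_0,\ C_1J^8D^p\},\tag{14}$$

where $C_1=C_1(\lambda)$ is large. We use only the lattices with $K\le k<2K$, and write $\xi=1/(2k)$.

*(5a) Dependence on the lattice.* The compensator observes $r=2J(2J+1)$ modes. Their eigenvalues are $\mu_j^h-\nu_n$ and $\mu_{M-j}^h-\nu_n$, with $j\le J$ and $|n|\le J$. Call them $\kappa_{k,1},\dots,\kappa_{k,r}$, and set

$$\Xi_k(z)=\prod_{i=1}^r\xi^2(z-\kappa_{k,i})\cdot\det\big(Y-e^{-zD}QP_k\big).$$

Only the $2J+1$ columns belonging to the $\Phi_n$ depend on the lattice. Multiplying column $n$ by the $2J$ factors of harmonic $n$ clears its poles, so $\Xi_k$ is holomorphic in $\mathbb H$. It has no zeros there, since (9) is a polynomial multiple of it.

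In the two cases, the factors $\xi^2(z-\kappa_{k,i})$ are respectively

$$\xi^2(z+\nu_n-\lambda)+2\mp2\cos j\pi\xi,\qquad\qquad \xi^2(z-\mu_l^h)+\frac{1-\cos2\pi n\xi}{2\pi^2}\quad(l=j\text{ or }M-j).$$

Fix $z$. By (4), each cleared column is a combination of the functions $\xi^ae^{\mathrm i\pi m\xi}$ with integers $0\le a\le4J$ and $|m|\le4J^2$. The coefficients do not depend on $k$. So $\Xi_k(z)$ is such a combination with $a\le12J^2$ and $|m|\le12J^3$.

Thus $\Xi_k(z)=g(K/k)$, where $g$ solves an equation as in Proposition 2 with $d=325J^5$ and $|\omega_i|\le19J^3/K$. By (14), that proposition applies. Put $u_k=\log|\Xi_k|$, and define $u$ and $W$ as in Proposition 3. At every point of $\mathbb H$,

$$\frac1K\sum_k(u-u_k)\le C_0d+\frac{C_0d}K\,W.\tag{15}$$

Moreover $|\mathcal E|\le K/8$. By Markov's inequality, at most $K/8$ other indices have $u-u_k>A:=8C_0d$. So Proposition 3 applies. With $z_0=\lambda+2$ and $W_0=W(z_0)+A$, it gives

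$$W(z)\le CW_0\,(1+|z|)^{2p}(\operatorname{Re}z)^{-p}.\tag{16}$$

*(5b) A bound on $W_0$.* Let $f$ be a holomorphic logarithm of $\Xi_k/\Xi_l$ in $\mathbb H$, so that $\operatorname{Re}f=u_k-u_l$. For $\operatorname{Re}z>\lambda$, write

$$f=f_\infty+f_1+f_2,\qquad f_1(z)=\sum_i\log\frac{z-\kappa_{k,i}}{z-\kappa_{l,i}},\tag{17}$$

where $f_\infty$ is a constant with real part $2r\log(l/k)$. On a far right half-plane,

$$e^{f_2}=\frac{\det(I-e^{-zD}Y^{-1}QP_k)}{\det(I-e^{-zD}Y^{-1}QP_l)}.$$

By properness, we can choose $f_\infty$ so that $f_2=O(e^{-D\operatorname{Re}z})$ there. This half-plane and the implied constant depend on the compensator, and we use the estimate only qualitatively.

The numbers $\lambda-\kappa_{k,i}$ and $\lambda-\kappa_{l,i}$ are positive and comparable up to an absolute factor. Hence $|f_1|\le Cr$ for $\operatorname{Re}z>\lambda$. Since $r\le A$, the bound (16) and the gradient estimate for harmonic functions give

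$$|f_2'(z)|\le CW_0|z|^{2p}\qquad(\operatorname{Re}z\ge\lambda+1).$$

The function $e^{Dz}z^{-2p}f_2'(z)$ is bounded in this half-plane, so it is bounded by its supremum on the boundary line. That is,

$$|f_2'(z)|\le CW_0|z|^{2p}e^{-D(\operatorname{Re}z-\lambda-1)}.$$

Integrating from $z_0$ to $+\infty$ gives $|f_2(z_0)|\le CW_0e^{-D}$. Maximizing over $k$ and $l$, we obtain $W_0\le A+Cr+CW_0e^{-D}$. For large $D$, it follows that

$$W_0\le Cd.\tag{18}$$

*(5c) The response before the delay elapses.* Fix a smooth $\psi\ge0$, supported in $[-2,-1]$, with integral $1$. Put

$$\Psi(z)=\int\psi(t-D)e^{zt}dt,\qquad I_{kl}=\frac1{2\pi}\int_{\mathbb R}(f\Psi)(x+\mathrm i\omega)\,d\omega\quad(x>0).$$

For every $m$, we have $|\Psi(z)|\le C_m(1+|z|)^{-m}\max\{1,e^{(D-1)\operatorname{Re}z}\}$. By (16), $f$ grows at most polynomially on each half-plane $\operatorname{Re}z\ge x>0$. Hence $I_{kl}$ does not depend on $x$.

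First let $x\to\infty$ and use (17). The constant contributes $f_\infty\psi(-D)=0$, and $f_2$ contributes $O(e^{-x})$. The function $-f_1$ is the Laplace transform of $T(t)/t$, where

$$T(t)=\sum_i\big(e^{\kappa_{k,i}t}-e^{\kappa_{l,i}t}\big).$$

Therefore

$$-I_{kl}=\int\psi(t-D)\frac{T(t)}t\,dt,$$

which does not involve the compensator.

Take $l=k+K/2$ with $K\le k<3K/2$. The eigenvalues $\mu_j^h-\nu_n$ do not increase when either mesh is refined. The eigenvalues $\mu^h_{M-j}-\nu_n$ do not increase when $N$ grows, and are negative in the case where $M=2k$ varies. So every term of $T$ is at least $-1$.

Now consider the eigenvalue $\mu_1^h-\nu_n$, with $n=0$ in the first case and $n=1$ in the second. It is at least $\alpha$, and it drops by at least $cK^{-2}$ from $k$ to $l$. Its term in $T$ is at least $cK^{-2}te^{\alpha t}$. Thus

$$|I_{kl}|\ge cK^{-2}e^{\alpha D}-r.\tag{19}$$

Next take $x=1/D$. On this line, $\overline{f(z)}=\overline{f(2x-\bar z)}$. The right side is holomorphic and of polynomial growth for $\operatorname{Re}z\le x$, where $\Psi$ decays rapidly. Closing the contour to the left gives $\int\bar f\,\Psi\,d\omega=0$. We may therefore replace $f$ by $2\operatorname{Re}f$ in $I_{kl}$, and

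$$|I_{kl}|\le C\int_{\mathbb R}|u_k-u_l|(D^{-1}+\mathrm i\omega)\,(1+|\omega|)^{-2p-2}\,d\omega.$$

Average over the $K/2$ pairs, using $|u_k-u_l|\le(u-u_k)+(u-u_l)$. By (15), (16), (18) and (14), the average of $|I_{kl}|$ is at most $Cd(1+dD^p/K)\le Cd$. Comparison with (19) yields

$$K^2\ge cJ^{-5}e^{\alpha D}.$$

If $K_0\ge C_1J^8D^p$, then $K\le3K_0$, so $K_0\ge cJ^{-5/2}e^{\alpha D/2}$. Otherwise $J^{21}D^{2p}\ge ce^{\alpha D}$. This implies $J^{22}\ge ce^{\alpha D}$, so $J^{-11}e^{\alpha D/2}\le C\le CK_0$. In both cases (10) holds, and Theorem 2 is proved. ∎

## 6. Numerical Example

Take $\lambda=30$, so that $\mu\approx20.13$ and $c_1\approx195.4$. Evaluating the suprema in $M_*$ and $N_*$ at $\omega\to\infty$ and $\omega=0$, respectively, gives

$$M_*\ge4.03\,e^{\mu D/2},\qquad N_*\ge0.46\,e^{(\mu-1)D/2}.$$

At $D=2$ these exceed $2\times10^9$ and $9\times10^7$.

Theorem 1 does not specify $D_0$, so we also test a lattice of 51 rings ($M=50$) directly. From (4) and (6),

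$$R(0)=\frac{\sqrt{30}}{\sin\sqrt{30}}>-7.6,\qquad e_{10}(0)=G_1(0)+\frac1\mu>7.4\times10^{-5}.$$

The numbers $\mu_j$ and $\mu_l^h$, $1\le l<M$, all have modulus above $9.4$. For $j\ge2$ we therefore have $|e_{j0}(0)|\le1/4$, and $|c_j|\le2j^2\pi^2$ by (6). If $\hat D\ge1/3$, these terms contribute less than $1$ to $|E_0(0)|$. Hence

$$F_0(0)>-7.6+195\cdot7.4\times10^{-5}\cdot820-1>0.$$

Exactly one $\mu_l^h$ is positive, so $\Delta_0(0)<0$. On the other hand, $\Delta_0(z)\to+\infty$ along the positive real axis. The loop thus has a positive real root for every $\hat D\ge1/3$, whatever $N$ and $D$ are. This includes $\hat D=D=2$.

The simulation in [17] uses 51 rings, a reaction coefficient of 30 and $D=2$, and reports convergence. It also has an advection term and a discretized memory integral, so the calculation above does not cover it literally.

## 7. Conclusion

For the cylindrical reaction-diffusion lattice under Assumption 1, a size-independent linear compensator of fixed bandwidth needs a number of agents of order $e^{(\lambda-\pi^2-1/2)D}$. The backstepping compensator attains this order. Its thresholds are explicit for long delays, and updating the delay estimate as in Corollary 1 does not restore stability below them.

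Theorem 2 does not cover nonlinear or time-varying compensators, which might identify the lattice online. Complex reaction coefficients and the best dependence on the bandwidth also remain open.

## Appendix A. Proof of Proposition 1

Pass to a subsequence along which $a_k=D_k^{-1}\log Z_k\to a\ge0$. In case (a), choose $\omega>0$ with $B(a+\mathrm i\omega)\ne0$. In case (b), $a=0$ and we use the given $\omega$.

Choose $\omega_k\in(2\pi/D_k)\mathbb Z$ with $\omega_k\to\omega$, and substitute $z=a_k+\mathrm i\omega_k+w/D_k$. The function converges, locally uniformly in $w$, to

$$A(a+\mathrm i\omega)+B(a+\mathrm i\omega)e^{-w}.$$

This has a zero $w_0$ with $\operatorname{Re}w_0=\log|B/A|(a+\mathrm i\omega)$. Hurwitz's theorem gives zeros $z_k$ with $D_k\operatorname{Re}z_k=\log Z_k+\operatorname{Re}w_0+o(1)$. This is eventually positive in both cases. ∎

## Appendix B. Proof of Proposition 2

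Here constants are absolute. Normalize $g=\sum g_nx^n$ so that $\max_{|x|\le1}|g|=|g(x_*)|=1$ with $|x_*|\le1$. Then $|g_n|\le1$.

For $n\ge d$, the differential equation gives $|g_n|\le\sum_{i=1}^d64^{-i}|g_{n-i}|$. By induction, $|g_n|\le32^{d-n}$ for all $n$. Hence $|g|\le2\cdot32^d$ on $|x|\le16$. By Jensen's formula on $B(x_*,8)$, the function $g$ has at most $6d$ zeros $\zeta_i$ in $B(x_*,4)$.

Divide $g$ by the Blaschke product of these zeros for the disc $B(x_*,4)$. The quotient has no zeros in that disc, has modulus at most $2\cdot32^d$, and has modulus at least $1$ at $x_*$. By Harnack's inequality, its modulus is at least $e^{-Cd}$ for $|x-x_*|\le2$. Each Blaschke factor has modulus at least $|x-\zeta_i|/6$ there. Thus

$$-\log|g(x)|\le Cd+\sum_i\log^+\frac1{|x-\zeta_i|},\qquad|x|\le1.$$

Let $\mathcal E$ contain, for each $\zeta_i$, the index of one nearest point $x_k$. Among the remaining points, the $m$th on either side of $\operatorname{Re}\zeta_i$ is at distance at least $m/(8K)$ from $\zeta_i$. Therefore

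$$\frac1K\sum_{k\notin\mathcal E}\log^+\frac1{|x_k-\zeta_i|}\le\frac2K\sum_{m=1}^K\log\frac{8K}m\le C.$$

Sum over $i$ and use $\max_l|g(x_l)|\le1$. ∎

## Appendix C. Proof of Proposition 3

The scheme, which combines a doubling disc, propagation of smallness and Harnack's inequality, follows [3, 10].

*Propagation of smallness.* There is an absolute $\epsilon_0\in(0,1/6]$ with the following property. Let $v$ be harmonic with $|v|\le8^8$ in $B(0,4)$, and let $|v|\le\epsilon_0$ on a quarter of the area of $B(0,2)$. Then $|v|\le1/6$ in $B(0,2)$. Otherwise, compactness would give a nonzero harmonic function that vanishes on a set of positive area.

*A local estimate.* Suppose that the hypothesis of the proposition holds in $B(0,4)$ with $A\le\epsilon_0$, that $W\le8^8$ there, and that $W(0)\le1$. We claim that $W\le4$ on $\overline{B(0,1)}$.

Let $t_k$ be the fraction of the area of $B(0,2)$ on which $u-u_k>A$. The mean of the $t_k$ is at most $1/4$. So some index $k_0$ has $t_{k_0}\le1/4$, and at least half of the indices have $t_k\le1/2$. Call the latter typical.

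For typical $k$, we have $|u_k-u_{k_0}|\le A$ on a quarter of $B(0,2)$. Hence $|u_k-u_{k_0}|\le1/6$ throughout $B(0,2)$. At each point, some typical index satisfies $u-u_k\le A$, because $1/2+3/4>1$. Thus $u\le u_{k_0}+1/3$ in $B(0,2)$.

For every $k$, the harmonic function $u_{k_0}+1/3-u_k$ therefore dominates $u-u_k\ge0$ in $B(0,2)$. Its value at $0$ is at most $4/3$. Harnack's inequality bounds it by $4$ on $\overline{B(0,1)}$, which proves the claim.

*Choice of a disc.* Put $V=W+A/\epsilon_0$. Let $\varrho(z)$ be the largest $\varrho\le\frac12\operatorname{Re}z$ such that $V\le8V(z)$ on $\overline{B(z,\varrho)}$. Since $V$ is positive and continuous, $\varrho$ is bounded away from zero on compact subsets of $\mathbb H$.

Suppose that $\varrho(z_1)<\frac1{20}\operatorname{Re}z_1$. Starting at $z_1$, move from the current point $z$ to a point $z'\in\overline{B(z,4\varrho(z))}$ with $\varrho(z')<\varrho(z)/2$, whenever there is one. The total displacement is at most $8\varrho(z_1)$, so the process stays in a compact subset of $\mathbb H$ and stops.

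At the final point $z$, we have $\varrho(z)<\frac1{12}\operatorname{Re}z$, and $\varrho\ge\varrho(z)/2$ on $B(z,4\varrho(z))$. Eight steps of length $\varrho(z)/2$ show that $V\le8^8V(z)$ on that disc. Apply the local estimate to the functions $u_k/V(z)$, with the disc rescaled. It gives $V\le5V(z)$ on $\overline{B(z,\varrho(z))}$, which contradicts the maximality of $\varrho(z)$.

Hence $V(z')\le8V(z)$ whenever $|z'-z|\le\frac1{20}\operatorname{Re}z$. Iterate this along the hyperbolic geodesic from $z_0$ to $z$, whose length is at most $\log\big(|z+\bar z_0|^2/(\operatorname{Re}z\operatorname{Re}z_0)\big)$. This gives the stated bound. ∎
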